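# A Characterization of Continuous Attractors in Finite Networks with Point-wise Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks store continuous variables on attracting manifolds of equilibria. Classical models obtain these manifolds from a continuous symmetry of infinitely many neurons, and their finite versions with smooth activations are usually only approximate. We determine, for nine standard activations, which closed manifolds are *exact* attractors of some finite network. For softplus, ELU, softsign and the Naka–Rushton sigmoid, every closed manifold occurs. For GELU, a closed manifold occurs if and only if it is stably parallelizable, so tori and spheres occur while the Klein bottle does not. For erf, tanh, the logistic function and arctan, none occurs. More generally, a non-polynomial $C^1$ activation that admits one continuous attractor admits all stably parallelizable closed manifolds. The obstruction for GELU comes from an Ax-type inequality, which for this activation extends the principle that only monomial matrices commute with a point-wise activation. We also exhibit an exact ring attractor with three sigmoidal neurons, the smallest possible number.

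## 1 Introduction

Head direction, eye position and spatial location are thought to be held in memory by continuous attractors, that is, manifolds of equilibria which attract nearby states (Khona & Fiete, 2022). The standard ring model has one neuron for each angle and rotation-invariant weights, so rotating one equilibrium produces a circle of them (Ben-Yishai et al., 1995; Zhang, 1996).

This mechanism has no finite counterpart. Pacini et al. (2024) proved that a matrix commuting with a continuous non-affine point-wise activation is monomial. They deduced that a connected compact group of such matrices is trivial. Their result leaves room for attractors that arise from tuning rather than from symmetry. Noorman et al. (2024) found such attractors, in the shape of polygons, for threshold-linear neurons. Their construction relies on the linear pieces of the activation. To our knowledge, the following problem has remained open.

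> Can a finite network with a smooth, non-polynomial activation have an exact ring or torus attractor? Which manifolds can occur, and how does this depend on the activation?

In this paper we solve the problem for most of the differentiable activations in common use. The monomial theorem resembles an independence statement: neurons are either copies of each other under a symmetry of the activation, or they satisfy no unexpected linear relation. For erf and GELU we prove this statement along arbitrary analytic manifolds. It forces every GELU attractor to be a transverse intersection, which restricts its topology. In the opposite direction, we develop a feedback construction that turns approximate designs into exact attractors.

The scope is limited in three ways. We consider only exact attractors, which need tuned weights. We assume that the activation is $C^1$, except in Section 5.2. Finally, our general construction does not bound the number of neurons.

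The contributions are: (i) a complete list of the closed attractors for nine activations; (ii) a sharp gap theorem for all non-polynomial $C^1$ activations; (iii) a description of the typical behavior in each class of Pacini et al.; and (iv) an explicit ring attractor of minimal size.

Section 2 reviews earlier work and Section 3 fixes definitions. Section 4 states the main theorems. Section 5 discusses their implications, Section 6 gives explicit networks, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Related Work

Wood & Shawe-Taylor (1996) first classified the matrices compatible with a point-wise activation. Pacini et al. (2024) treated arbitrary groups and continuous activations, and organized the answer by subgroups of $\mathbb R^*$. Neither work concerns recurrent dynamics.

Exact line attractors are classical for linear neurons (Seung, 1996), and overlapping nullclines are a known way to design them (Machens et al., 2005). The closest exact result for closed manifolds is that of Noorman et al. (2024). Darshan & Rivkind (2022) train approximate manifold attractors, and Claudi et al. (2025) design networks for prescribed topologies by discretizing the manifold. Ságodi et al. (2024), whose definition we use, observe that the usual finite ring models with smooth activations have isolated equilibria on a slow circle. Jordan et al. (2021) raise the existence question for gated units and find only approximate line attractors.

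Our obstructions use functional transcendence. Okuno (2026), extending an argument that he credits to Wang, applies the theorem of Ax (1971) to show that Gaussian mixtures have finitely many critical points. The same argument handles tanh, the logistic function and arctan. We include these three cases for comparison and claim no new method for them. For erf and GELU we need an Ax-type inequality for the error function. We prove it with Ax's technique of differential forms. Blázquez-Sanz et al. (2021) give a general framework for inequalities of this kind.

## 3 Preliminaries

### 3.1 Activations and Monomial Matrices

A function $\sigma:\mathbb R\to\mathbb R$ induces the map $\tilde\sigma(x)=(\sigma(x_1),\dots,\sigma(x_n))$. For a subgroup $T\le\mathbb R^*$, let $\mathcal F_T$ be the space of continuous $\sigma$ with $\sigma(tx)=t\sigma(x)$ for all $t\in T$. Such activations commute with the monomial matrices whose non-zero entries lie in $T$.

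Four of the five maximal classes of Pacini et al. correspond to discrete $T$: the continuous, odd, $b$-multiplicative and $\pm b$-multiplicative functions. The fifth consists of the semilinear functions, which are linear on each half-line.

Besides $\tanh$, $\arctan$, $\operatorname{erf}$ and the logistic function $1/(1+e^{-x})$, we consider the following non-polynomial $C^1$ activations.

| Name | $\sigma(x)$ |
|---|---|
| softplus | $\log(1+e^x)$ |
| ELU | $x$ for $x\ge0$, and $e^x-1$ for $x\le 0$ |
| softsign | $x/(1+\lvert x\rvert)$ |
| Naka–Rushton | $x^2/(1+x^2)$ for $x\ge0$, and $0$ for $x\le0$ |
| GELU | $\frac x2\big(1+\operatorname{erf}(x/\sqrt2)\big)$ |
| SiLU | $x/(1+e^{-x})$ |
| algebraic sigmoid | $x/\sqrt{1+x^2}$ |

### 3.2 Recurrent Networks and Continuous Attractors

A *network* with $n$ neurons is a system
$$\dot x=F(x)=-x+W\tilde\sigma(x)+b,\qquad W\in\mathbb R^{n\times n},\quad b\in\mathbb R^n .$$

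**Definition 1.** A *continuous attractor* is a connected embedded $C^1$ submanifold $A\subseteq\mathbb R^n$, without boundary and of dimension $d\ge1$, with two properties: $F=0$ on $A$, and at each $x\in A$ the matrix $DF(x)$ has $n-d$ eigenvalues with negative real part, counted with multiplicity.

It follows that $\ker DF(x)=T_xA$ and that the eigenvalue $0$ is semisimple.

By a *closed manifold* we mean a compact connected smooth manifold without boundary, of positive dimension. We write $\mathcal A(\sigma)$ for the class of closed manifolds that are $C^1$-diffeomorphic to a continuous attractor of some network with activation $\sigma$.

A manifold $M$ is *stably parallelizable* if $TM\oplus\mathbb R^k$ is a trivial bundle for some $k$. Examples include spheres, Lie groups, and orientable manifolds of dimension at most three. Non-orientable manifolds and $\mathbb{CP}^2$ are not stably parallelizable.

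## 4 Main Result

The classification rests on two lemmas. The first limits the linear relations that neurons can satisfy. See Appendix A.2 for its proof.

**Lemma 1 (Independence).** *Let $\sigma$ be erf or GELU. Let $B\subseteq\mathbb R^m$ be a connected real-analytic submanifold of dimension $d\ge1$. Suppose that no coordinate is constant on $B$ and that no two coordinates agree on $B$ up to sign. Then the affine hull of $\{(\xi,\tilde\sigma(\xi)):\xi\in B\}$ has dimension at least $m+d$.*

To see how this extends the monomial theorem, suppose that $P\in \mathrm{GL}_n(\mathbb R)$ commutes with $\tilde\sigma$. Apply the lemma to the coordinates of $(x,Px)$, discarding repetitions up to sign. Here $d=n$, and commutation bounds the dimension of the hull by $2n$. Hence $m=n$, and $P$ is a signed permutation matrix.

The second lemma produces attractors. Let $\mathcal N_\sigma$ be the smallest vector space of functions on $\mathbb R^d$ that contains the affine functions and is closed under $h\mapsto\sigma\circ h$. See Appendix A.3 for the proof.

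**Lemma 2 (Exact feedback).** *Let $\sigma\in C^1(\mathbb R)$ be non-polynomial, and suppose that some network with activation $\sigma$ has a continuous attractor. Let $M\subset\mathbb R^d$ be a compact connected $C^1$ submanifold without boundary, of positive dimension. Suppose that $G\in\mathcal N_\sigma^k$ satisfies*
$$G(\xi)=0\quad\text{and}\quad \ker DG(\xi)=T_\xi M\qquad\text{for all }\xi\in M. \tag{1}$$
*Then $M$ is $C^1$-diffeomorphic to a continuous attractor of a network with activation $\sigma$.*

The classification is as follows. This theorem and the next are proved in Appendix A.4.

**Theorem 1.**

1. *For softplus, ELU, softsign and the Naka–Rushton function, $\mathcal A(\sigma)$ consists of all closed manifolds.*
2. *For GELU, $\mathcal A(\sigma)$ consists exactly of the stably parallelizable closed manifolds. Every continuous attractor, compact or not, is stably parallelizable.*
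3. *For erf, tanh, the logistic function and arctan, $\mathcal A(\sigma)$ is empty. Every network has finitely many equilibria.*

No non-polynomial $C^1$ activation lies strictly between the second and third cases.

**Theorem 2.** *Let $\sigma\in C^1(\mathbb R)$ be non-polynomial. Either no network with activation $\sigma$ has a continuous attractor, or $\mathcal A(\sigma)$ contains every stably parallelizable closed manifold.*

The case of GELU shows that this class of manifolds cannot be enlarged.

## 5 Implications

### 5.1 Surfaces and Three-Manifolds

In dimension at most three, stable parallelizability is equivalent to orientability. Theorem 1 therefore gives the following.

**Corollary 1.** *A closed manifold of dimension at most three is an attractor of a GELU network if and only if it is orientable. No GELU network has a Möbius band as a continuous attractor.*

Thus GELU networks can hold a heading, a grid-cell phase or an element of $\mathrm{SO}(3)$ without drift. Their attractors cannot have the topology of the space of undirected axes, $\mathbb{RP}^2$. Softplus networks have no such restriction, although both functions are smoothings of ReLU.

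### 5.2 Typical Activations

The distinction between discrete and dense subgroups of $\mathbb R^*$ also governs the typical behavior of equilibria. Give $\mathcal F_T$ the topology of locally uniform convergence. A *continuum* is a compact connected set with more than one point.

**Theorem 3.** *If $T$ is not discrete, every non-zero $\sigma\in\mathcal F_T$ admits a network with a half-line of equilibria. If $T$ is discrete, the activations for which no network has a continuum of equilibria form a dense $G_\delta$ subset of $\mathcal F_T$.*

The second statement covers all sizes and all weights at once. Among the five maximal classes, exact analog memory is thus typical only in the semilinear class, which contains the threshold-linear model. The proof is in Appendix A.5.

## 6 Practical Use Cases

### 6.1 A Ring Attractor with Three Neurons

The following network has self-excitation, mutual inhibition and constant input.

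**Proposition 1.** *Let $\sigma$ be the Naka–Rushton function and let $8/(3\sqrt3)<g<2$. The network*
$$\dot x_i=-x_i+\frac g2\big(1+\sigma(x_i)-\sigma(x_j)-\sigma(x_k)\big),\qquad\{i,j,k\}=\{1,2,3\},$$
*has as a continuous attractor the analytic circle*
$$A=\Big\{(\tan\theta_1,\tan\theta_2,\tan\theta_3):\ \theta_i>0,\ \sum_i\theta_i=\frac\pi2,\ \prod_i\cos\theta_i=\frac1g\Big\}.$$
*For any $C^1$ activation, no network with at most two neurons has a circle as a continuous attractor.*

*Proof.* On the open triangle of angles, $\prod\cos\theta_i$ is strictly log-concave. Its maximum, attained at the center, is $3\sqrt3/8$, and its boundary values are at most $1/2$. Hence $A$ is an analytic circle, and it avoids the diagonal.

*Equilibria.* Fix $x\in A$ and let $e_1,e_2,e_3$ be its elementary symmetric functions. Since $\prod_j(1+\mathrm ix_j)=\mathrm ig$, we have $e_2=1$ and $e_1-e_3=g$. Therefore $p(X)=\prod_j(X-x_j)$ satisfies
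$$\frac{p(X)}{1+X^2}=X-e_3-g\sigma(X)\qquad(X>0). \tag{2}$$
Thus $x_i=g\sigma(x_i)+e_3$. Summing over $i$ and using $e_1=g+e_3$ gives $e_3=\frac g2\big(1-\sum_j\sigma(x_j)\big)$. Hence $F(x)=0$.

*Attraction.* Put $D=\operatorname{diag}(\sigma'(x_i))$, which is positive definite. Since $W=gI-\frac g2\mathbf 1\mathbf 1^\top$, the Jacobian $-I+WD$ is similar to $-D^{1/2}HD^{1/2}$, where
$$H=D^{-1}-W=\operatorname{diag}(\delta_i)+\frac g2\mathbf 1\mathbf 1^\top,\qquad\delta_i=\frac1{\sigma'(x_i)}-g.$$
Differentiating (2) shows that $\delta_i$ has the sign of $p'(x_i)$. Order the coordinates so that $x_1\le x_2\le x_3$. Then $\delta_1,\delta_3\ge0$, and at least one is positive because $p$ has no triple root. So $H$ is positive definite on the plane $v_2=0$, and it has at least two positive eigenvalues. By Sylvester's law of inertia the Jacobian has at least two negative eigenvalues. The third is $0$, since $A$ consists of equilibria.

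*Minimality.* A circle does not embed in $\mathbb R$. Suppose that a circle $A\subset\mathbb R^2$ consists of equilibria. Then $W$ is invertible, as $A$ lies in no line. Hence $\sigma(x_1)=\alpha x_1+\beta x_2+\gamma$ on $A$, where $(\alpha,\beta)$ is the first row of $W^{-1}$. If $\beta\ne0$, then $x_1$ is injective on $A$, which is impossible. The same holds for the second row, so $W$ is diagonal. Then $\sigma$ is affine with slope $1/W_{ii}$ on the interval $x_i(A)$. This gives $DF=0$ on $A$, contradicting Definition 1. ∎

Two copies of this network give an exact torus attractor with six neurons. The root-sum identity used here and in the next proof is an instance of Newton's theorem on diameters of algebraic curves.

### 6.2 Line Attractors

Lemma 2 and Theorem 2 need one attractor to start from. We supply one for each remaining activation in the table.

**Proposition 2.** *ELU, softplus, GELU, SiLU, softsign and the algebraic sigmoid each admit a one-dimensional continuous attractor.*

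*Proof.* For ELU, take $n=1$, $W=1$, $b=0$ and $A=(0,\infty)$.

Softplus, GELU and SiLU satisfy $\sigma(t)-\sigma(-t)=t$. Take $W=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and $b=0$. Every point $(t,-t)$ is an equilibrium, and there $\operatorname{tr}DF=-2+\sigma'(t)+\sigma'(-t)=-1$.

For softsign, take $W=\begin{pmatrix}0&-4\\-4&0\end{pmatrix}$ and $b=(3,3)$. The arc $(1+x_1)(1+x_2)=4$ in the positive quadrant consists of equilibria, and $\operatorname{tr}DF=-2$.

For the algebraic sigmoid and small $t$, the equation $\sigma(X)=X/2+t$ has analytic solutions $X_1,X_2,X_3$ near $\sqrt3,-\sqrt3,0$. The equation $-\sigma(X)=X/2+t$ has an analytic solution $X_4$ near $0$. For $t\ne0$ these are the four distinct roots of $(X/2+t)^2(1+X^2)-X^2$, so $\sum X_i=-4t$. The numbers $y_i=X_i/2+t$ therefore sum to $2t$, and $X_i=2y_i-\sum_jy_j$.

Hence $x(t)=(X_1,X_2,X_3,-X_4)$ is a regular curve of equilibria for
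$$W=\operatorname{diag}(1,1,1,-1)(2I-\mathbf 1\mathbf 1^\top),\qquad b=0.$$
At $t=0$, the matrix $I+DF=W\operatorname{diag}(\frac18,\frac18,1,1)$ has characteristic polynomial $(\mu-\frac14)(\mu^3-1)$. So $DF$ has three eigenvalues with negative real part for all small $t$. ∎

In particular, Theorem 2 gives exact rings, tori and spheres for $x/\sqrt{1+x^2}$. Like tanh, which admits none, this function is analytic, odd, bounded and increasing.

## 7 Conclusions and Future Directions

Exact continuous attractors need neither infinitely many neurons nor linear pieces in the activation. Their possible topology depends on the functional equations that the activation satisfies. For GELU, the linear relations beyond those explained by signed permutations are too few to allow a non-transverse intersection.

We have not determined whether SiLU or the algebraic sigmoid admit attractors that are not stably parallelizable. Two further questions are the least number of neurons needed for a given manifold, and whether $\mathcal A(\sigma)$ can lie strictly between the first two cases of Theorem 1.

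## A Appendix

### A.1 Cited Results

**(R1)** (Ax, 1971, Theorem 3.) Let $a_1,\dots,a_r$, with $r\ge1$, be holomorphic germs in one variable that are $\mathbb Q$-linearly independent modulo constants. Then $\operatorname{trdeg}_{\mathbb C}\mathbb C(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})\ge r+1$.

**(R2)** (Rosenlicht, 1976, Proposition 4.) Let $L\supseteq\mathbb C$ be a field, and let $\gamma_j\in\mathbb C$ be $\mathbb Q$-linearly independent. If $u_j\in L^*$ and $v\in L$ satisfy $\sum\gamma_j\,du_j/u_j+dv=0$ in the module of Kähler differentials $\Omega_{L/\mathbb C}$, then all $u_j$ lie in $\mathbb C$.

**(R3)** (Leshno et al., 1993; Pinkus, 1999, Theorems 3.1 and 4.1.) Let $\varphi\in C^s(\mathbb R)$ be non-polynomial, with $s\in\{0,1\}$. The functions $\varphi\circ\ell$, with $\ell$ affine, span a dense subspace of $C^s(\mathbb R^d)$ for $C^s$ convergence on compact sets.

**(R4)** (Nash–Tognoli; Bochnak et al., 1998, Theorem 14.1.10.) Every closed manifold is diffeomorphic to a non-singular real algebraic set. In particular, it has an embedding for which (1) holds with a polynomial map in place of $G$.

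**(R5)** (Curve selection; Łojasiewicz, 1965, §19.) A real-analytic set with a non-isolated point contains a non-constant analytic arc.

### A.2 Proof of the Independence Lemma

We first prove a stronger algebraic statement.

**Lemma 3.** *Let $x_1,\dots,x_m$ be non-constant holomorphic germs in $d$ variables, with Jacobian of rank $d$ and with $x_i\ne\pm x_j$ for $i\ne j$. Put $y_i=\int_0^{x_i}e^{-s^2}ds$. Then $\operatorname{trdeg}_{\mathbb C}\mathbb C(x,y)\ge m+d$.*

*Proof.* Let $L$ be the field of meromorphic germs, and work in $\Omega_{L/\mathbb C}$. Elements of $L$ are algebraically independent over $\mathbb C$ exactly when their Kähler differentials are $L$-linearly independent. Each partial derivative $\partial_a$ defines a contraction and a Lie derivative:
$$\iota_a(u\,dv)=u\,\partial_av,\qquad\mathcal L_a(u\,dv)=(\partial_au)\,dv+u\,d(\partial_av).$$
Put
$$z_i=e^{-x_i^2},\qquad\eta_i=\frac{dz_i}{z_i}+d(x_i^2),\qquad\omega_i=dy_i-z_i\,dx_i.$$
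All these forms are killed by every $\iota_a$. Direct computation gives
$$\mathcal L_a\eta_i=0,\quad\mathcal L_a\omega_i=(\partial_ay_i)\eta_i,\quad d\eta_i=0,\quad d(\omega_i-y_i\eta_i)=\eta_i\wedge\omega_i. \tag{3}$$

*Step 1: the forms $\eta_i$.* Reorder so that $x_1^2,\dots,x_r^2$ form a $\mathbb Q$-basis of the span of all the $x_i^2$ modulo constants. If $x_i^2\equiv\sum_{j\le r}q_{ij}x_j^2$, then $z_i$ is algebraic over $\mathbb C(z_1,\dots,z_r)$ and $\eta_i=\sum_jq_{ij}\eta_j$.

We claim that $\eta_1,\dots,\eta_r$ are $L$-independent. Otherwise, take a relation of minimal support with one coefficient equal to $1$. Applying the $\mathcal L_a$ shows that its coefficients are constants. Write them as integer combinations of $\mathbb Q$-independent numbers. By (R2), some non-trivial Laurent monomial in $z_1,\dots,z_r$ is constant. This contradicts the choice of basis.

Let $N$ be the $L$-span of the $\eta_i$. By the claim, each $\eta_i$ is non-zero, and $\eta_i=\eta_k$ only if $x_i^2-x_k^2$ is constant.

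*Step 2: a relation with constant coefficients.* Suppose that the lemma fails. Then the differentials of $\mathbb C(x,y,z)$ span an $L$-space of dimension less than $m+d+r$. By the rank assumption, the common kernel of the $\iota_a$ in this space has dimension less than $m+r$. So the $\omega_i$ are dependent modulo $N$.

Choose a relation
$$\sum_{i\in I}c_i\omega_i=\nu\in N \tag{4}$$
with minimal non-empty support $I$, and with $c_k=1$ for some $k\in I$. Applying $\mathcal L_a$ gives $\sum(\partial_ac_i)\omega_i\in N$. By minimality, all $c_i$ are constants.

*Step 3: the neurons in the relation have equal squares up to constants.* The form $\vartheta=\sum_{i\in I}c_i(\omega_i-y_i\eta_i)$ lies in $N$, and by (3) it is killed by all $\mathcal L_a$. It therefore has constant coefficients in the basis $\eta_1,\dots,\eta_r$. Hence
$$0=d\vartheta=\sum_{i\in I}c_i\,\eta_i\wedge\omega_i=\sum_{i\in I\setminus\{k\}}c_i(\eta_i-\eta_k)\wedge\omega_i+\eta_k\wedge\nu.$$
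The $\omega_i$ with $i\in I\setminus\{k\}$ are independent modulo $N$. It follows that $\eta_i=\eta_k$ for all $i\in I$, and that $\nu=Y\eta_k$ for some $Y\in L$.

Since $\vartheta=(Y-\sum c_iy_i)\eta_k$ is killed by all $\mathcal L_a$, we have $dY=\sum c_i\,dy_i$. Moreover, $x_i^2=x_k^2+\alpha_i$ with $\alpha_i\in\mathbb C$. For $i\ne k$, the hypothesis $x_i\ne\pm x_k$ gives $\alpha_i\ne0$.

*Step 4: contradiction.* Write $X=x_k$ and $q=Y/z_k$. We have $z_i=e^{-\alpha_i}z_k$ and $dx_i=X\,dX/x_i$. Dividing (4) by $z_k$ yields
$$dq=\Big(2Xq+1+\sum_{i\in I\setminus\{k\}}c_ie^{-\alpha_i}\frac X{x_i}\Big)dX.$$
Thus $q$ is algebraic over $\mathbb C(X)$, and the bracket equals $dq/dX$.

Take the normalized trace to $\mathbb C(X)$ from a finite extension containing $q$ and these $x_i$. The trace commutes with $d/dX$. It kills each $1/x_i$ with $i\ne k$, since $X^2+\alpha_i$ is not a square in $\mathbb C(X)$. We obtain a rational function $h$ with $h'-2Xh=1$.

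A finite pole of $h$ would give the left side a pole, so $h$ is a polynomial. The left side is then zero or of positive degree, a contradiction. ∎

*Proof of Lemma 1.* Parametrize $B$ analytically near a point and complexify. By analytic continuation, the hypotheses on the coordinates hold for their germs. Put $x=\xi$ for erf and $x=\xi/\sqrt2$ for GELU. In both cases $\mathbb C(\xi,\tilde\sigma(\xi))=\mathbb C(x,y)$. If the affine hull has dimension $h$, this field is generated over $\mathbb C$ by $h$ elements. Lemma 3 gives $h\ge m+d$. ∎

### A.3 Proof of the Exact Feedback Lemma

*Step 1: a memory for $\xi$.* Products of continuous attractors are continuous attractors, and so are their connected open subsets. We may append coordinates $\xi_j$ to $\mathbb R^d$, together with equations $\xi_j=0$. So we may assume that some network $F_0$ on $\mathbb R^n$ has a continuous attractor $A$ of dimension $d$.

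Shrink $A$, project it to one of its tangent spaces, and rescale. This gives an affine map $\pi:\mathbb R^n\to\mathbb R^d$ that restricts to a diffeomorphism from $A$ onto an open ball containing $M$. We use $\xi=\pi(x)$ as a coordinate on $A$.

*Step 2: readouts.* Call a function of $\xi$ a *readout* if it agrees, on the attractor, with an affine function of the neuron outputs. Affine functions of $\xi$ are readouts, because $x=W\tilde\sigma(x)+b$ on $A$.

Suppose that $h$ is a readout, given by $\lambda(\tilde\sigma(x))$ with $\lambda$ affine. Add a neuron $\dot u=-u+\lambda(\tilde\sigma(x))$. The new Jacobian is block triangular, with additional eigenvalue $-1$. So the graph of $h$ over $A$ is a continuous attractor, and on it $\sigma\circ h$ is a readout.

By iteration, any finite subset of $\mathcal N_\sigma$ becomes a set of readouts after adding neurons that do not feed back to $x$.

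*Step 3: choice of the feedback.* Let $\Pi(\xi):\mathbb R^n\to\mathbb R^d$ be the spectral projection of $DF_0(x)$ onto $T_xA$, followed by $D\pi$. Let $S(\xi):\mathbb R^d\to T_xA$ be the inverse of $D\pi|_{T_xA}$. Both depend continuously on $\xi$, and $\Pi S=I$.

Put $m=\dim M$ and $Q_0=-S\,DG^\top$. By (1), the matrix $\Pi Q_0DG=-DG^\top DG$ has $d-m$ negative eigenvalues at each point of $M$.

Apply (R3) to $\sigma'$ and to each entry of $Q_0$. We can approximate $Q_0$ uniformly on $M$ by a finite sum
$$Q(\xi)=\sum_j\sigma'(\ell_j(\xi))\,v_j\,\mathbf e_{\kappa_j}^\top,$$
where $v_j\in\mathbb R^n$, the $\ell_j$ are affine, and $\mathbf e_\kappa$ is the standard basis of $\mathbb R^k$. By compactness, we can choose $Q$ so that $R=\Pi Q\,DG$ has $d-m$ eigenvalues with real part at most $-\delta$ throughout $M$, for some $\delta>0$.

Define
$$H(\xi)=\sum_jv_j\Big[\sigma\big(\ell_j(\xi)+G_{\kappa_j}(\xi)\big)-\sigma\big(\ell_j(\xi)\big)\Big].$$
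Its components lie in $\mathcal N_\sigma$. On $M$ we have exactly $H=0$ and $DH=Q\,DG$. The approximation therefore affects the rate of attraction but not the equilibria.

*Step 4: closing the loop.* By Step 2, extend $F_0$ to a network $\hat F$ in $\hat n$ variables $(x,u)$, with attractor $\hat A$, on which $H=C\tilde\sigma(x,u)+c$. Consider the network
$$F_\varepsilon(x,u)=\hat F(x,u)+\varepsilon\big(C\tilde\sigma(x,u)+c,\ 0\big).$$
For every $\varepsilon$, it vanishes on the copy $\hat M\subset\hat A$ of $M$.

At a point of $\hat M$, write $DF_\varepsilon=J+\varepsilon J_1$. The projection $(x,u)\mapsto x$ intertwines $J$ with $DF_0$, and hence intertwines their spectral projections. So the compression of $J_1$ to $\ker J=T\hat A$ by the spectral projection is, in the coordinate $\xi$, the matrix $\Pi\,DH=R$.

The eigenvalue $0$ of $J$ is semisimple. By first-order perturbation theory (Kato, 1995, Chapter II, §2.3), the $d$ eigenvalues of $DF_\varepsilon$ near $0$ are $\varepsilon$ times the eigenvalues of a matrix $R+O(\varepsilon)$. The error is uniform on $\hat M$, since $J$ and $J_1$ are continuous on this compact set and $J$ has a uniform spectral gap.

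For small $\varepsilon>0$, the matrix $DF_\varepsilon$ thus has $(\hat n-d)+(d-m)=\hat n-m$ eigenvalues with negative real part along $\hat M$. Hence $\hat M$ is a continuous attractor. ∎

### A.4 Proof of the Main Theorems

*Proof of Theorem 2.* Suppose that $\sigma$ admits a continuous attractor, and let $M$ be closed and stably parallelizable. Embed $M$ in $\mathbb R^d$ with codimension $k>\dim M$. The normal bundle is stably trivial and has rank greater than $\dim M$, so it is trivial. Identify a tubular neighborhood with $M\times\mathbb R^k$.

By (R3), there is $G\in\mathcal N_\sigma^k$ arbitrarily $C^1$-close to $(p,v)\mapsto v$ on $M\times\{|v|\le1\}$. For each $p$, the map $v\mapsto v-G(p,v)$ is then a contraction of the closed unit ball into its interior, and $\partial_vG$ is invertible. Its fixed point $v(p)$ is $C^1$ in $p$. The graph of $v$ is diffeomorphic to $M$ and satisfies (1), so Lemma 2 applies. ∎

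*Proof of Theorem 1, part 1.* All four activations admit a continuous attractor, by Propositions 1 and 2. By (R4), we may assume that $M\subset(0,1)^d$ satisfies (1) for a polynomial map $P$. By Lemma 2, it suffices to replace $P$ by functions in $\mathcal N_\sigma$, possibly after re-embedding $M$.

For ELU, use logarithmic coordinates $X=e^\xi$. On the negative orthant each monomial is $X^a=1+\sigma(a\cdot\xi)$. So $P(e^\xi)$ agrees there with an element of $\mathcal N_\sigma^k$.

For softplus, use the same coordinates. Write $P_i=P_i^+-P_i^-$, where $P_i^\pm$ are non-zero polynomials with non-negative coefficients. Since $\log(e^u+e^v)=u+\sigma(v-u)$, the function
$$G_i(\xi)=\log P_i^+(e^\xi)-\log P_i^-(e^\xi)$$
lies in $\mathcal N_\sigma$. It vanishes on the manifold, where its differential is a positive multiple of the differential of $P_i(e^\xi)$. So (1) holds.

For softsign and the Naka–Rushton function, we have $\sigma'(t)>0$ and $\sigma(t)+\sigma(1/t)=1$ for $t>0$. We also use Hua's identity
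$$t^2=\Big(\frac1t-\frac1{t+1}\Big)^{-1}-t.$$
With translation and polarization, it lets us evaluate $P$ on $(0,1)^d$ using only affine operations and reciprocals of positive quantities. Introduce a variable $w_j=1/\alpha_j$ for each reciprocal, where $\alpha_j$ is affine in $(X,w_1,\dots,w_{j-1})$.

The equations $\sigma(\alpha_j)+\sigma(w_j)=1$ hold on the graph of $w(X)$, and their derivative in $w$ is triangular and invertible. So the kernel of their differential is the tangent space of this graph. On the graph, $P$ agrees with an affine function of $(X,w)$. Adding the corresponding affine equations gives (1) for the copy $\{(X,w(X)):X\in M\}$ of $M$. ∎

*Proof of Theorem 1, part 2.* Existence follows from Proposition 2 and Theorem 2.

Conversely, let $A$ be a $d$-dimensional continuous attractor of a GELU network. Near each point of $A$, some $n-d$ components of $F$ have independent differentials. Their zero set is an analytic $d$-manifold containing $A$, so it coincides locally with $A$. Hence $A$ is analytic.

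We first remove the monomial relations. Among the coordinates that are non-constant on $A$, choose one from each class under equality up to sign. Call them $\xi\in\mathbb R^m$. On $A$ we have $x=P\xi+c$, where $P$ is injective and each component of $P\xi+c$ is either constant or equal to some $\pm\xi_j$. Thus $A$ is diffeomorphic to its projection $B\subseteq\mathbb R^m$, which satisfies the hypotheses of Lemma 1.

Since $\sigma(-t)=\sigma(t)-t$, there is an affine map $\Theta:\mathbb R^{2m}\to\mathbb R^n$ with
$$F(P\xi+c)=\Theta(\xi,\tilde\sigma(\xi))\qquad\text{for all }\xi\in\mathbb R^m. \tag{5}$$
Let $\tilde B=\{(\xi,\tilde\sigma(\xi)):\xi\in B\}$, and let $\Lambda$ be its affine hull. The map $\Theta$ vanishes on $\tilde B$, and hence on $\Lambda$. Consider
$$\Psi:\Lambda\to\mathbb R^m,\qquad\Psi(\xi,y)=y-\tilde\sigma(\xi),$$
which also vanishes on $\tilde B$.

At a point of $\tilde B$, a vector in $\ker D\Psi$ has the form $(v,D\tilde\sigma(\xi)v)$. It is tangent to $\Lambda$, so $D\Theta$ kills it. By (5), $Pv\in\ker DF=TA$, and therefore $v\in TB$. This shows that $\ker D\Psi=T\tilde B$.

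By Lemma 1, the rank of $D\Psi$ is $\dim\Lambda-d\ge m$. So $D\Psi$ is onto at every point of $\tilde B$. Consequently $T\tilde B\oplus\mathbb R^m\cong T\Lambda|_{\tilde B}$, which is a trivial bundle. ∎

*Proof of Theorem 1, part 3.* These activations are bounded and analytic, so the equilibria form a compact analytic set. If it is infinite, (R5) gives an embedded analytic arc of equilibria.

For erf, remove the monomial relations along the arc as above. By oddness, $\tilde\sigma(x)$ is an affine function of $\tilde\sigma(\xi)$. By the equilibrium equation, so is $\xi$. The affine hull of $(\xi,\tilde\sigma(\xi))$ then has dimension at most $m$, contradicting Lemma 1.

For tanh and the logistic function, let $x_1,\dots,x_r$ be a $\mathbb Q$-basis of the span of the coordinates modulo constants. Each $e^{x_j}$ is algebraic over $\mathbb C(e^{x_1},\dots,e^{x_r})$. Hence so is each $\sigma(x_j)$, and so is each $x_j$ by the equilibrium equation. This contradicts (R1).

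For arctan, choose such a basis $a_1,\dots,a_r$ among the functions $a_j=2\mathrm i\arctan x_j$. The equilibrium equation puts every $x_j$ in $\mathbb C(a_1,\dots,a_r)$. This field then contains $e^{a_j}=(1+\mathrm ix_j)/(1-\mathrm ix_j)$, again contradicting (R1). ∎

### A.5 Proof of Theorem 3

If $T$ is not discrete, then $T\cap\mathbb R_{>0}$ is dense in $\mathbb R_{>0}$, so every $\sigma\in\mathcal F_T$ is semilinear. If $\sigma\neq0$, it has slope $a\ne0$ on a half-line. Take $n=1$, $W=1/a$ and $b=0$.

Now let $T$ be discrete. For integers $n,k\geq 1$, consider the set of $\sigma$ for which some $n$-neuron network with $\|W\|,\|b\|\le k$ has a continuum of equilibria of diameter at least $1/k$ in the closed ball of radius $k$. This set is closed, by compactness of the weights and of the space of continua in the Hausdorff metric. So the set in the theorem is a $G_\delta$, and it remains to prove density.

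Call a tuple of real numbers *separated* if its entries are non-zero and lie in distinct $T$-orbits.

*Step 1: removing monomial relations.* Let $\sigma\in\mathcal F_T$ be $C^1$ on $\mathbb R^*$. Suppose that some network has a continuum $K$ of equilibria, and choose one with $n$ minimal.

No subcontinuum of $K$ lies in a hyperplane $x_i=c$, or in a hyperplane $x_i=tx_j$ with $t\in T$ and $i\ne j$. Otherwise we could substitute $\sigma(c)$ or $t\sigma(x_j)$ for $\sigma(x_i)$ and delete neuron $i$. Every non-empty open subset of a continuum contains a continuum (Nadler, 1992, Corollary 5.5). So each of these hyperplanes meets $K$ in a nowhere dense set.

Put $p=n^2+n+1$. Since $T$ is countable, Baire's theorem lets us choose $x^1,\dots,x^p\in K$ successively so that their $pn$ coordinates form a separated tuple $X$. None of these equilibria is isolated, so $\det DF(x^a)=0$ for each $a$. Thus $(X,\sigma(X),\sigma'(X))$ lies in
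$$Z_n=\Big\{(x^a,y^a,s^a)_{a\le p}:\ \exists W,b\ \ \forall a,\ \ x^a=Wy^a+b,\ \ \det(I-W\operatorname{diag}s^a)=0\Big\}\subset\mathbb R^{3pn}.$$
For each $W$, the determinant is a non-zero polynomial in $s^a$. Hence the semialgebraic set $Z_n$ has dimension at most $n^2+n+p(2n-1)=2pn-1$.

*Step 2: perturbations within $\mathcal F_T$.* Smoothing by $\sigma\mapsto\int\sigma(e^ux)\rho(u)\,du$, with $\rho$ a mollifier, preserves $\mathcal F_T$. So it suffices to approximate a function $\sigma_0\in\mathcal F_T$ that is smooth on $\mathbb R^*$.

For each pair of rational intervals $I\Subset I'\Subset\mathbb R^*$, choose two smooth functions supported in $I'$, equal to $1$ and to $x$ on $I$. Enumerate them as $\psi_k$, and set
$$\varphi_k(x)=\sum_{t\in T}t^{-1}\psi_k(tx).$$
Since $T$ is discrete, the sum is locally finite on $\mathbb R^*$ and has a bounded number of non-zero terms. Hence $|\varphi_k(x)|\le C_k|x|$, and $\varphi_k\in\mathcal F_T$. For every separated $X\in\mathbb R^{pn}$, the vectors $(\varphi_k(X),\varphi_k'(X))$ span $\mathbb R^{2pn}$.

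Let $\sigma=\sigma_0+\sum_k\zeta_k\varphi_k$, with the $\zeta_k$ independent and uniform on $[-\varepsilon_k,\varepsilon_k]$. Choose $\varepsilon_k>0$ so small that the series converges in $C^2$ on compact subsets of $\mathbb R^*$, and that $\sigma$ lies in a prescribed neighborhood of $\sigma_0$ in $\mathcal F_T$.

*Step 3: a dimension count.* Let $U_N$ be the open set of separated tuples at which the first $N$ of the above vectors already span $\mathbb R^{2pn}$. Fix $\zeta_k$ for $k>N$. The map
$$\mathbb R^N\times U_N\to\mathbb R^{3pn},\qquad(\zeta_1,\dots,\zeta_N,X)\mapsto(X,\sigma(X),\sigma'(X))$$
is a $C^1$ submersion, and $Z_n$ has codimension at least $pn+1$. So the preimage of $Z_n$ is a finite union of $C^1$ manifolds of dimension at most $N-1$. Its projection to $\mathbb R^N$ is a null set.

Apply Fubini's theorem and take the union over $n$ and $N$. Almost surely, no separated tuple is mapped into any $Z_n$. By Step 1, such a $\sigma$ admits no continuum of equilibria. ∎
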